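\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\iunit}{\mathbf{i}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\BA}{\mathbf{A}}
\newcommand{\BM}{\mathbf{M}}
\newcommand{\BSigma}{\mathbf{\Sigma}}
\newcommand{\diff}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Short proofs of two limit theorems for the Elliptic Volatility Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give short proofs of the two main theorems of Maltsev and Malysheva on the Elliptic Volatility Model $X=\Sigma Z$. Here $Z$ is a $T$ by $S$ matrix of i.i.d.\ variables with mean $0$ and variance $1$, $\Sigma$ is an independent diagonal matrix of i.i.d.\ volatilities, and $T/S\to y\in(0,\infty)$. For Student(3) volatility, we read the limiting spectral density of $X^*X/T$ on $(0,\infty)$ off one factorisation, with no computer algebra. For power-law tailed volatility with exponent $0<\alpha<4$ and noise with a finite fourth moment, we obtain the Fr\'echet law of the largest eigenvalue from one variance computation. The original statement assumed all moments of the noise and $\alpha\neq2$.
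\end{abstract}

\section{Introduction}

The spectrum of a large sample covariance matrix can change substantially when the entries of the data matrix are only uncorrelated rather than independent. Stock returns give a natural example. On a turbulent day all prices move by large amounts, and the simplest way to model this is to multiply every return of that day by a common random factor, the volatility. When this factor is heavy-tailed, the Marchenko--Pastur law gives way to a law with unbounded support.

We call a real random variable $\sigma$ power-law tailed with exponent $\alpha>0$ if, for some $\kappa>0$,
\begin{equation}\label{e:tail}
\Prob(|\sigma|>x)\sim\kappa x^{-\alpha}\qquad\text{as }x\to\infty.
\end{equation}
This holds whenever $\sigma$ has a density asymptotic to a positive multiple of $|x|^{-\alpha-1}$, which is the definition used in \cite{MM24}. The main example is Student(3). As in the proofs of \cite{MM24}, we scale it to have variance $1$, so that its density is $\frac{2}{\pi}(1+x^2)^{-2}$.

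\begin{definition}\label{d:model}
Let $\Z$ be a $T\times S$ matrix of i.i.d.\ real or complex entries with $\Exp Z_{11}=0$ and $\Exp|Z_{11}|^2=1$. Let $\sigma_1,\sigma_2,\dots$ be i.i.d.\ real random variables independent of $\Z$, and let $\BSigma=\diag(\sigma_1,\dots,\sigma_T)$. We call $\X=\BSigma\Z$ an \textbf{Elliptic Volatility Matrix} and set
\[
\BA:=\frac{\X^*\X}{T}=\frac{\Z^*\BSigma^2\Z}{T}.
\]
Limits are taken as $T,S\to\infty$ with $T/S\to y\in(0,\infty)$.
\end{definition}

Maltsev and Malysheva \cite{MM24} prove two main theorems about this model, one on the bulk of the spectrum and one on its top. Neither depends on the other, and we give a new proof of each.

The first concerns the limit of the empirical spectral measure of $\BA$, which puts mass $1/S$ at each eigenvalue. The Stieltjes transform of the limit satisfies the equation of Marchenko and Pastur \cite{MP67,SB95}. Biroli, Bouchaud and Potters \cite{BBP07} studied this equation for multivariate Student data, described the left edge and the tail of the density, and computed the rest numerically. For Student(3) volatility, \cite[Theorem~2.2]{MM24} gives the density in radicals. That proof squares the equation to get a quartic in the Stieltjes transform $s$ and counts the spurious real roots. It then computes the discriminant, the depressed quartic and a root of the resolvent cubic with the help of Mathematica, and fixes the branches by contradiction.

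We also use Ferrari's classical idea of writing a quartic as a difference of two squares, but in the variable $u=\sqrt{s/y}$ and starting from the constant term. The auxiliary cubic then has only three terms. One of the two quadratic factors has positive coefficients, so it cannot vanish where $\Re u\ge0$. This observation replaces the root count, the quartic discriminant and the analysis of branches, and all the algebra can be done by hand.

The second theorem concerns the largest eigenvalue. For matrices with i.i.d.\ heavy-tailed entries, Fr\'echet limits were proved by Auffinger, Ben Arous and P\'ech\'e \cite{ABP09}. Davis, Pfaffel and Stelzer \cite{DPS14} allowed linear dependence, first approximating $\X\X^*$ by its diagonal and then studying the extremes of the diagonal. For the present model it was noted heuristically in \cite{BBP07} that one large volatility produces one large eigenvalue. Ding, Xie, Yu and Zhou \cite{DXYZ23} proved the Fr\'echet law for $\alpha\ge4$ by means of local laws; see also \cite{Xie26}. The range $0<\alpha<4$, $\alpha\ne2$, is \cite[Theorem~3.1]{MM24}. Its proof follows the two steps of \cite{DPS14}. It assumes all moments of the noise in order to control the scalar products of all pairs of rows at once. It then treats $\alpha<1$, $1<\alpha<2$ and $2<\alpha<4$ separately, using row sums in the first two cases and the Frobenius norm in the third.

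We compare $\X\X^*/S$ directly with $\BSigma^2$, and we average the Frobenius norm of the difference over the noise. No maximum over rows or pairs of rows of $\Z$ has to be estimated, the diagonal needs no separate treatment, and there are no cases. The argument covers every $0<\alpha<4$ and needs four moments of the noise. Its ingredients are standard. In particular, Janssen, Mikosch, Rezapour and Xie \cite{JMRX16} use a conditional Markov inequality of fractional order to discard off-diagonal entries in a stochastic volatility model of fixed dimension.

Section~\ref{sec:density} derives the density. Its only input from random matrix theory is the general Marchenko--Pastur equation, which is also the starting point of \cite{MM24}. Section~\ref{sec:max} proves the Fr\'echet law and can be read on its own. The Appendix matches our notation with the formulas printed in \cite{MM24} and corrects a misprint in one of them.

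\section{Spectral density of the Elliptic Volatility matrix}
\label{sec:density}

The Stieltjes transform of a finite measure $\mu$ on $\R$ is $s(z)=\int(\lambda-z)^{-1}\diff\mu(\lambda)$, for $z$ in the upper half-plane $\C^+$. We use the following special case of \cite[Theorem~1.1]{SB95}; see also \cite[Theorem~4.3]{BS10}.

\begin{theorem}\label{t:SB}
Let $\Z$ be as in Definition~\ref{d:model}. Let $\tau_1,\dots,\tau_T$ be real random variables, independent of $\Z$ and possibly depending on $T$, whose empirical distribution almost surely converges weakly to the law of a random variable $\tau$. Then, almost surely, the empirical spectral measure of $S^{-1}\Z^*\diag(\tau_1,\dots,\tau_T)\Z$ converges vaguely to a non-random measure. The Stieltjes transform $s$ of this measure maps $\C^+$ into $\C^+$ and satisfies
\[
\frac1{s(z)}+z=y\,\Exp\frac{\tau}{1+\tau s(z)}.
\]
\end{theorem}

Taking $\tau_i=\sigma_i^2S/T$ and $\tau=\sigma_1^2/y$, we see that $\BA$ has a limiting spectral measure $\mu$. Let $s$ be its Stieltjes transform. The next lemma restates \cite[Lemma~2.1]{MM24} in the variable $u$, and we include a proof.

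\begin{lemma}\label{l:u}
Let the $\sigma_i$ be Student(3). For $z\in\C^+$, let $u=u(z)$ be the square root of $s(z)/y$ in the open first quadrant. Then
\begin{equation}\label{e:phi}
z=\varphi(u),\qquad\text{where}\quad\varphi(u):=\frac1{(1+u)^2}-\frac1{yu^2}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\Re u>0$, we have $\int_\R(1+u^2r^2)^{-1}\diff r=\pi/u$. Partial fractions then give, for $v>0$,
\[
\frac1\pi\int_\R\frac{\diff r}{(1+v^2r^2)(1+u^2r^2)}=\frac{u-v}{u^2-v^2}=\frac1{u+v}.
\]
Differentiating in $v$ at $v=1$ gives $\Exp[\sigma_1^2/(1+u^2\sigma_1^2)]=(1+u)^{-2}$. By Theorem~\ref{t:SB}, this expectation equals $z+1/(yu^2)$.
\end{proof}

Since $|1+u|\ge\max(1,|u|)$, equation \eqref{e:phi} implies
\begin{equation}\label{e:bound}
|s(z)|\le\frac{1+y}{|z|}
\end{equation}
and $|1+zs(z)|\le|s(z)|$. In particular $-zs(z)\to1$ as $z\to\iunit\infty$, so $\mu$ is a probability measure.

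\subsection{Derivation of the density by factorisation}

Throughout this subsection $x>0$, and
\begin{equation}\label{e:kh}
k:=1+y(x-1),\qquad h:=xy^2,\qquad x_-:=\frac{(\sqrt[3]y-1)^3}{y}.
\end{equation}
All cube roots are real. The function $t\mapsto 2t-h/t^2$ increases from $-\infty$ to $\infty$ on $(0,\infty)$, so there is a unique $t>0$ with
\begin{equation}\label{e:cubic}
2t-k=\frac h{t^2}.
\end{equation}

\begin{theorem}\label{t:density}
In Definition~\ref{d:model}, let the $\sigma_i$ be Student(3), scaled to variance $1$. Then $\mu$ has a density $\rho$ on $(0,\infty)$. It vanishes for $0<x\le x_-$, and for $x>\max(0,x_-)$
\begin{equation}\label{e:short}
\rho(x)=\frac1{2\pi x}\sqrt{4t^2-k^2-8h+\frac{4hy(1+x)}{\sqrt{t^2+h}}}\;.
\end{equation}
In radicals, for the same $x$,
\begin{equation}\label{e:rho}
\rho(x)=\frac1{2\pi}\sqrt{-R^--\frac{2B}{\sqrt{R^+}}},
\end{equation}
where
\begin{gather}
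q_\pm:=k^6+36hk^3+216h^2\pm24h^{3/2}\sqrt{3(k^3+27h)},\notag\\
12x^2w_*:=2\sqrt[3]{q_+}+2\sqrt[3]{q_-}-k^2-12h,\label{e:w}\\
A:=-\frac{k^2+12h}{2x^2},\qquad B:=-\frac{4y^3(1+x)}{x^2},\qquad R^\pm:=\pm2w_*-A.\notag
\end{gather}
\end{theorem}

Formula \eqref{e:rho} is that of \cite[Theorem~2.2]{MM24}, with a missing pair of brackets restored in $w_*$ (see the Appendix). Steps 1 and 2 below already determine $\rho$. Step 3 locates the edge, and Step 4 only rewrites the answer.

\begin{proof}
\emph{Step 1: factorisation.} Clearing denominators turns $x=\varphi(u)$ into
\[
P(u):=1+2u+ku^2+2xy\,u^3+xy\,u^4=0.
\]
Put $c:=\sqrt{1+h/t^2}>1$ and $d:=(t-xy)/c$. Then
\begin{equation}\label{e:three}
c^2=1+2t-k,\qquad cd=t-xy,\qquad d^2=t^2-xy.
\end{equation}
The first identity is \eqref{e:cubic}, and the third holds because
\[
c^2(t^2-xy)=t^2+h-xy(1+2t-k)=(t-xy)^2.
\]
Together they say that $P(u)=(1+u+tu^2)^2-(cu+du^2)^2$. So, with $a:=t-d$ and $b:=t+d$,
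\begin{equation}\label{e:factor}
P(u)=\bigl(1-(c-1)u+au^2\bigr)\bigl(1+(c+1)u+bu^2\bigr).
\end{equation}
Both $a$ and $b$ are positive, since $d^2<t^2$.

\emph{Step 2: the choice of root.} By \eqref{e:bound}, $u(x+\iunit\eta)$ stays bounded as $\eta\downarrow0$. By Lemma~\ref{l:u}, each of its limit points is a root of $P$ in the closed first quadrant. The second factor in \eqref{e:factor} is a quadratic with positive coefficients, so its roots have negative real part. Each limit point is therefore a root of the first factor.

Let $\Delta:=4a-(c-1)^2$. If $\Delta>0$, the only possible limit point is $(c-1+\iunit\sqrt\Delta)/(2a)$. If $\Delta\le0$, all limit points are real. Since $s=yu^2$, in both cases
\begin{equation}\label{e:first}
\rho(x):=\lim_{\eta\downarrow0}\frac{\Im s(x+\iunit\eta)}\pi=\frac{y(c-1)\sqrt{\max(\Delta,0)}}{2\pi a^2}.
\end{equation}
By \eqref{e:bound}, this convergence is bounded on compact subsets of $(0,\infty)$. Stieltjes inversion shows that $\rho$ is the density of $\mu$ on $(0,\infty)$.

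\emph{Step 3: the edge.} As in \cite{MP67,BBP07}, the edge is a maximum of the inverse function. Real roots of the first factor in \eqref{e:factor} are positive. Hence $\Delta\le0$ exactly when $x=\varphi(u)$ for some $u>0$. If $y\le1$, then $\varphi<0$ on $(0,\infty)$, so this never happens. If $y>1$, then $\varphi(0+)=-\infty$, and $\varphi'(u)=2/(yu^3)-2/(1+u)^3$ changes sign once, from positive to negative, at $u=1/(\sqrt[3]y-1)$. The value of $\varphi$ there is $x_-$. In both cases, $\Delta>0$ if and only if $x>x_-$.

\emph{Step 4: the stated formulas.} Let $x>\max(0,x_-)$, and put $e:=c-2d$ and $g:=c+1-2b=1+e-2t$. The identities \eqref{e:three} give
\[
ab=xy,\qquad b(c-1)=ag,\qquad ce=y(1+x),\qquad e^2=4t^2-2t+1-k.
\]
(For the second, $b(c-1)-a(c+1)=2cd-2t=-2ab$.) Thus \eqref{e:first} reads $2\pi x\rho=g\sqrt\Delta$, and
\begin{align*}
(2\pi x\rho)^2&=(c-1)g\,\bigl(4b-(c-1)g\bigr)=(c^2-1)\,g(2-g)\\
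&=(c^2-1)\bigl(1-(e-2t)^2\bigr)=(2t-k)(2t+k-8t^2+4te)\\
&=4t^2-k^2-8h+4he/t.
\end{align*}
This is \eqref{e:short}, because $e/t=y(1+x)/(ct)$ and $ct=\sqrt{t^2+h}$.

It remains to solve the cubic. Put $\theta:=12t^2-k^2$. By \eqref{e:cubic}, $24t^3=k\theta+k^3+12h$. The identity $(12t^2)^3=3(24t^3)^2$ therefore reads $(\theta+k^2)^3=3(k\theta+k^3+12h)^2$, that is,
\[
\theta^3=3D\theta+2q_0,\qquad D:=k^4+24hk,\quad q_0:=k^6+36hk^3+216h^2.
\]
Here $q_0^2-D^3=1728h^3(k^3+27h)$. This is positive: writing $m=\sqrt[3]y$, we have $\sqrt[3]{xy}>m-1$, so
\[
k+3\sqrt[3]h=1-m^3+xy+3m\sqrt[3]{xy}>1-m^3+(m-1)^3+3m(m-1)=0.
\]
The cubic in $\theta$ thus has a single real root, and Cardano's formula gives $\theta=\sqrt[3]{q_+}+\sqrt[3]{q_-}$. Substituting in \eqref{e:w}, we find
\[
x^2R^+=4(t^2+h),\qquad -x^2R^-=4t^2-k^2-8h,
\]
so \eqref{e:rho} is the same as \eqref{e:short}.
\end{proof}

\section{Limit law of the maximal eigenvalue}
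\label{sec:max}

We write $\|\cdot\|$ for the operator norm. For a positive semi-definite matrix it equals the largest eigenvalue $\lambda_{\max}[\,\cdot\,]$.

\begin{theorem}\label{t:max}
In Definition~\ref{d:model}, let the $\sigma_i$ be power-law tailed with exponent $0<\alpha<4$, and suppose that $m_4:=\Exp|Z_{11}|^4<\infty$. Let $a_T$ satisfy $T\,\Prob(\sigma_1^2>a_T)\to1$. Then
\[
\frac{\lambda_{\max}[\BSigma\Z\Z^*\BSigma]}{Sa_T}\xrightarrow{\ d\ }\xi,
\qquad\text{where }\Prob(\xi\le x)=\exp\bigl(-x^{-\alpha/2}\bigr)\text{ for }x>0.
\]
\end{theorem}

\begin{remark}
This contains \cite[Theorem~3.1]{MM24}, where $\alpha\neq2$, the noise has all moments, and $\Prob(\sigma_1^2>a_T)=1/T$.
\end{remark}

The proof shows that the matrix
\[
\BM:=\frac1S\,\BSigma\Z\Z^*\BSigma-\BSigma^2
\]
is negligible on the scale $a_T$. It rests on one estimate, valid for any diagonal $\BSigma$ independent of $\Z$.

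\begin{lemma}\label{l:var}
$\displaystyle\Exp\bigl[\|\BM\|^2\bigm|\BSigma\bigr]\le\frac{m_4}S\Bigl(\sum_{i=1}^T\sigma_i^2\Bigr)^2.$
\end{lemma}

\begin{proof}
We have $M_{ij}=\sigma_i\sigma_j\,S^{-1}\sum_{l=1}^S(Z_{il}\overline{Z_{jl}}-\delta_{ij})$. The $S$ summands are independent and centred. Their variance is $1$ if $i\ne j$ and $m_4-1$ if $i=j$, hence at most $m_4$. So $\Exp[|M_{ij}|^2\mid\BSigma]\le m_4\sigma_i^2\sigma_j^2/S$. Now sum over $i,j$ and use $\|\BM\|^2\le\sum_{i,j}|M_{ij}|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{t:max}}

By \eqref{e:tail}, $a_T\sim(\kappa T)^{2/\alpha}$, and for $x>0$
\begin{equation}\label{e:frechet}
\Prob\Bigl(\max_{i\le T}\sigma_i^2\le xa_T\Bigr)=\Bigl(1-\frac{x^{-\alpha/2}+o(1)}T\Bigr)^T\longrightarrow\exp\bigl(-x^{-\alpha/2}\bigr).
\end{equation}
Since $0<\alpha<4$, we can fix $p$ with
\[
\frac{2\alpha}{4+\alpha}<p<\min\Bigl(1,\frac\alpha2\Bigr).
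\]
The upper bound on $p$ gives $(\sum_i\sigma_i^2)^p\le\sum_i|\sigma_i|^{2p}$ and $\Exp|\sigma_1|^{2p}<\infty$. By Lemma~\ref{l:var} and the conditional Jensen inequality,
\[
\Exp\Bigl[\Bigl(\frac{\|\BM\|}{a_T}\Bigr)^p\Bigr]\le\Bigl(\frac{m_4}S\Bigr)^{p/2}\,\frac{T\,\Exp|\sigma_1|^{2p}}{a_T^{\,p}}=O\bigl(T^{\,1-p/2-2p/\alpha}\bigr).
\]
The lower bound on $p$ makes the exponent negative, so $\|\BM\|/a_T\to0$ in probability. By the triangle inequality for the operator norm,
\[
\left|\frac{\lambda_{\max}[\BSigma\Z\Z^*\BSigma]}{Sa_T}-\frac{\max_{i\le T}\sigma_i^2}{a_T}\right|\le\frac{\|\BM\|}{a_T},
\]
and the theorem follows from \eqref{e:frechet}. \qed

\begin{remark}
By Weyl's inequality, $\|\BM\|$ also bounds the distance between the $j$th largest eigenvalue of $\BSigma\Z\Z^*\BSigma/S$ and the $j$th largest of the $\sigma_i^2$. Under the assumptions of Theorem~\ref{t:max}, these distances are therefore $o(a_T)$ in probability, uniformly in $j\le T$.
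\end{remark}

\appendix
\section{Appendix}

We record the expansions that identify Theorem~\ref{t:density} with \cite[Theorem~2.2]{MM24}. Substituting \eqref{e:kh} and collecting powers of $y$ gives
\begin{align*}
k^2+12h&=y^2(x^2+10x+1)+2y(x-1)+1,\\
k^3+27h&=y^3(x-1)^3+3y^2(x^2+7x+1)+3y(x-1)+1,\\
D&=y^4(x-1)^4+4y^3(x^3+3x^2-3x-1)\\
&\quad+6y^2(x+1)^2+4y(x-1)+1,\\
q_0&=y^6(x-1)^6+6y^5(x-1)^3(x^2+4x+1)\\
&\quad+3y^4(5x^4+16x^3+30x^2+16x+5)\\
&\quad+4y^3(5x^3+12x^2-12x-5)+3y^2(5x^2+2x+5)+6y(x-1)+1.
\end{align*}
Since $h^{3/2}=x^{3/2}y^3$, our $q_+$, $A$ and $B$ are the $q$, $A$ and $B$ of \cite{MM24}. The identity for $q_0^2-D^3$ in Step 4 is the difference of
\begin{align*}
q_0^2&=k^{12}+72hk^9+1728h^2k^6+15552h^3k^3+46656h^4,\\
D^3&=k^{12}+72hk^9+1728h^2k^6+13824h^3k^3.
\end{align*}
It shows that $q_+q_-=D^3$. So whenever $q=q_+\neq0$, definition \eqref{e:w} can be written as
\[
12x^2w_*=-\left[y^2(x^2+10x+1)-2\sqrt[3]q+2y(x-1)+1-\frac{2D}{\sqrt[3]q}\right].
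\]

\begin{remark}
Equation (22) of \cite{MM24} is this formula without the square brackets. The omission is a misprint, since the proof there requires $w_*$ to solve the resolvent cubic, equation (35) of that paper. At $x=y=1$ that cubic is $(2w+\frac{13}2)(w^2+\frac{23}{16})=16$, and we have $t=1$ and $\theta=11$. With the brackets, $w_*=\frac34$, which is a root. Without them one gets $-\frac{11}4$, which is not. The statement in \cite{MM24} is also written for $x>0$, while its proof derives the formula above the edge $x_-$. Theorem~\ref{t:density} makes this range explicit.
\end{remark}

\end{document}
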